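\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\eps{\varepsilon}
\newcommand\E{\mathbb{E}}
\newcommand\FPR{\mathrm{FPR}}
\newcommand\TPR{\mathrm{TPR}}
\newcommand\ROC{\mathrm{ROC}}
\newcommand\FA{\mathrm{FA}}
\newcommand\Q{\mathcal{Q}}

\begin{document}

\title{The Resolution of Ranks for Combining Weak Anomaly Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scores from several anomaly detectors are commonly replaced by ranks, and each observation is then judged by a function of its own ranks. We determine what each step costs when about $m$ of $n$ independent observations are anomalies that no single detector isolates. The inliers follow a regular copula, such as a Gaussian or Clayton copula. The anomalies may have any joint distribution, singular or not, whose marginal likelihood ratios are, for example, monotone or bounded. For a given model and a budget of between one and $O(m)$ false alarms, the best use of the ranks is equivalent to observing perfectly calibrated scores rounded to an explicit grid, up to arbitrarily slowly growing factors in the mesh. When the anomalies have uniform marginals, the mesh is $(nm)^{-1/2}$. Pointwise rules, which see only an observation's own ranks, are limited to $n^{-1/2}$. This yields a necessary and sufficient condition for recovering the anomalies. For two detectors with independent inliers and survival Clayton anomalies in an upper quadrant, we find the order of the least number of false alarms at any fixed recall. Under perfect agreement it is $\sqrt n$, $n/m^2$ or $\sqrt{n/m}$, with transitions at $m=n^{1/4}$ and $m=n^{1/3}$. Recovery is then possible, and in polynomial time, exactly when $m\gg n^{1/3}$, whereas pointwise rules need $m\gg n^{1/2}$.
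\end{abstract}

\section{Introduction}

Anomaly detectors report scores on scales that cannot be compared. The usual remedy is to rank each score and to give each observation a combined score that depends on its own ranks. We call such an ensemble \emph{pointwise}. \citet{dm} group detectors by the dependence of their ranks in an upper quadrant, average the ranks within groups, and take the maximum across groups. They show that the shape of the points inside the quadrant carries information that their number does not, and they name optimal score combination as the eventual goal. Two questions follow. How much of the shape survives the passage to ranks? Can a pointwise ensemble use all that survives?

A normalized rank differs from the calibrated score by about $n^{-1/2}$, so one expects ranks to erase all finer structure. This turns out to be true of pointwise ensembles and false of the ranks themselves. Neighboring ranks have nearly equal errors, so the anomalies can calibrate one another. If $m$ anomalies are spread evenly along a score, about $n/m$ inliers lie between two consecutive ones. That count fluctuates by only $\sqrt{n/m}$, which is a distance $(nm)^{-1/2}$ on the copula scale. Under the assumptions of Section~\ref{sec:def}, we prove that this resolution cannot be beaten. We also prove that it is attained without labels when the false alarm budget is $O(m)$.

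\paragraph{Related Methods.}
Averaging and maximizing standardized scores are reviewed by \citet{as}. The ensemble of \citet{dm} is pointwise once its groups are fixed. So is the copula mixture method of \citet{idr} once its parameters are fixed. With known marginals a pointwise likelihood ratio rule is optimal \citep{sc}. \citet{jaffe} study unsupervised ensembles of dependent binary classifiers, where no calibration is needed. \citet{hoff} treats the calibrated scores as latent variables in order to estimate copula parameters.

The closest theory concerns testing whether a dependent component is present. \citet{zcl} find the detection boundary for signals shared by two sequences of tests. \citet{ahv} show that a test based on rank differences is first-order optimal against a sparse, tightly correlated Gaussian component when $m=n^{\gamma}$ with $1/4<\gamma<1/2$. We ask instead which observations are the anomalies. To our knowledge, the cost of ranking for that task has not been determined.

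\paragraph{Our Approach.}
We compare ensembles with an oracle that sees calibrated scores rounded to a grid. The contributions are: (i) matching grids for the upper and lower bounds, with no logarithmic loss and no restriction on the copula of the anomalies; (ii) an exact criterion for recovery, both by general and by pointwise ensembles; (iii) the order of the optimal number of false alarms in a Clayton quadrant model, with a polynomial time ensemble that reaches the recovery threshold. Proofs are in the Appendix.

\section{Copula Model and Definitions}\label{sec:def}

\subsection{Scores, Ranks and Ensembles}

The number $d\ge2$ of detectors is fixed. The pairs $(Z_i,U_i)$, $i\le n$, are independent, and $Z_i=1$ marks an anomaly, which has probability $\eps$. Put $m=n\eps$. The calibrated score $U_i\in(0,1)^d$ has law $P$ for an inlier and $G$ for an anomaly. Here $P$ is a copula with density $c$. The marginals $G_j$ of $G$ have densities $g_j$, so $g_j$ is the likelihood ratio of detector $j$. No joint density is assumed for $G$. All of $\eps,P,G$ may depend on $n$.

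Detector $j$ reports $T_j(U_{ij})$, where $T_j$ is unknown and strictly increasing. Let $R_{ij}$ be the rank of observation $i$ under detector $j$. A \emph{rank ensemble} is a possibly randomized rule that flags observations on the basis of the matrix $R$. It is \emph{pointwise} if the decision on $i$ uses only row $i$. Both kinds may depend on the model $(\eps,P,G)$. The \emph{flag function} of a rule is
\[
\phi(u)=\frac1n\sum_{i=1}^n\Pr(i\text{ is flagged}\mid U_i=u).
\]
Its false and true positive rates are $\FPR=P\phi$ and $\TPR=G\phi$, where $P\phi=\int\phi\,dP$. Let $\ROC_{\rm rank}(\alpha)$ and $\ROC_{\rm pt}(\alpha)$ be the largest $\TPR$ of a rank ensemble and of a pointwise ensemble subject to $\FPR\le\alpha$. A sequence of rules \emph{recovers} the anomalies if $\TPR\to1$ and $\FPR=o(\eps)$. Equivalently, it makes $o(m)$ errors on average.

The raw scores are of no further use in the worst case.

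\begin{proposition}\label{prop:raw}
Suppose a measurable rule based on the raw scores has $\FPR\le\alpha$ and $\TPR\ge\beta$ for all strictly increasing $T_1,\dots,T_d$. Then $\ROC_{\rm rank}(\alpha)\ge\beta$.
\end{proposition}

\subsection{Layers and Assumptions}

Cut $(0,1)$ at the points $2^{-i}$ and $1-2^{-i}$, $i\ge1$, and call the pieces \emph{layers}. Let $L^+$ be the union of a layer $L$ and its two neighbors, and put
\[
b_{jL}=|L|\,\operatorname*{ess\,sup}_{L^+}g_j .
\]
On axis $j$, layer $L$ holds on average $(n-m)|L|$ inliers and at most $mb_{jL}$ anomalies. Call it \emph{quiet} if $mb_{jL}\le n|L|/\log^3n$. We assume the following for a fixed constant $B$.

\begin{itemize}
\item[(A1)] The density $c$ is positive and continuously differentiable. For all $j$ and $u$, the function $\ell_j(u)=u_j(1-u_j)\,\partial_j\log c(u)$ satisfies
\[
\int \ell_j(u)^2c(u)\,du_{-j}\le B,\qquad |\ell_j(u)|\le B\max_l\log\frac1{u_l(1-u_l)}.
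\]
\item[(A2)] $\sum_Lb_{jL}\le B$ for each $j$.
\item[(A3)] $m\to\infty$, and on each axis $j$ the quiet layers have total $G_j$-mass $1-o(1)$.
\end{itemize}

Assumption (A1) holds for the independence copula and for fixed Clayton and survival Clayton copulas with positive parameter, where $\ell_j$ is bounded. It also holds for a fixed nonsingular Gaussian copula, where $|\ell_j|$ is at most a constant times $\|x\|/(1+|x_j|)$ in normal scores $x$.

Assumption (A2) holds if $g_j\le B$. It also holds whenever $g_j$ is nondecreasing, that is, whenever higher scores are more anomalous. In that case $b_{jL}\le4G_j(L')$, where $L'$ is the second layer to the right of $L$.

Assumption (A3) says that the detectors are individually weak. At most anomalies, a single score gives odds of at most about $\log^{-3}n$ of being anomalous. It implies $\eps=O(\log^{-3}n)$.

\subsection{Grids}

Let $k\in\{0,m\}$ and $s>0$. On axis $j$, cut each layer $L$ into equal intervals. Their number is the smallest element of $\{1,2,4,\dots\}$ that is at least
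\begin{equation}\label{eq:grid}
\frac1s\sqrt{n|L|\,(1+kb_{jL})}.
\end{equation}
Products of these intervals are the cells of the grid $\Q_k(s)$. The grids are nested, and become coarser as $s$ grows. A \emph{grid rule} is a function $\psi:(0,1)^d\to[0,1]$ that is constant on cells. Define
\[
\ROC_{k,s}(\alpha)=\sup\{G\psi:\ \psi\text{ is a grid rule for }\Q_k(s),\ P\psi\le\alpha\}.
\]
This is the ordinary Neyman--Pearson curve of a single rounded observation.

If $g_j=1$, then away from the endpoints the mesh of $\Q_0(1)$ is of order $n^{-1/2}$, and that of $\Q_m(1)$ is of order $(nm)^{-1/2}$. More generally, suppose $g_j$ is roughly constant on $L^+$ and $mb_{jL}\ge1$. Then an interval of $\Q_m(1)$ contains about one inlier--anomaly pair on average.

\section{Methodology}

\subsection{The Resolution of Ranks}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $s_n\to0$ and $S_n\to\infty$ at any rates.
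\begin{itemize}
\item[(a)] If $1/n\le\alpha\le B\eps$, then
\[
\ROC_{m,S_n}(\alpha)-o(1)\le\ROC_{\rm rank}(\alpha)\le\ROC_{m,s_n}(\alpha)+o(1).
\]
\item[(b)] If $1/n\le\alpha\le1$, then
\[
\ROC_{0,S_n}(\alpha)-o(1)\le\ROC_{\rm pt}(\alpha)\le\ROC_{0,s_n}(\alpha)+o(1).
\]
\end{itemize}
\end{theorem}

Thus in a layer with $N$ inliers and $M\ge1$ evenly spread anomalies, pointwise ensembles distinguish about $\sqrt N$ score levels, while the full rank matrix distinguishes about $\sqrt{NM}$.

The upper bound in (a) comes from deforming a score on an interval so short that it is unlikely to contain another anomaly. For the lower bound, we describe the errors of all the ranks, to the accuracy of $\Q_m(S_n)$, with $o(m)$ bits. Each description translates a grid rule into a rule on ranks. We select the translation that flags the largest excess of observations over the number expected from inliers. There are too few descriptions for the inliers to produce a spurious excess of order $m$.

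This ensemble uses $G$ only through its marginals and through the grid rule it imitates. The proof allows that rule to be replaced by any list of $e^{o(m)}$ grid rules with $P\psi\le\alpha$. The ensemble then matches the best rule in the list up to $o(1)$.

\subsection{Recovery}

\begin{corollary}\label{cor:rec}
Assume (A1)--(A3). Some rank ensemble recovers the anomalies if and only if there are unions $V_n$ of cells of $\Q_m(1)$ with $G(V_n)\to1$ and $P(V_n)=o(\eps)$. The same holds for pointwise ensembles with $\Q_0(1)$ in place of $\Q_m(1)$.
\end{corollary}

For an example within these assumptions, let $P$ and $G$ be fixed. Suppose that balls of radius $r\le1$ centered on the support of $G$ have $G$-mass of order $r^{d-\kappa}$, where $0<\kappa\le2$. On compact subsets of $(0,1)^d$, the cells that carry $G$-mass have sides of order $h=(nm)^{-1/2}$ or $h=n^{-1/2}$. Each has $G$-mass $O(h^{d-\kappa})$, and there are $O(h^{\kappa-d})$ of them. Covering any fixed fraction of $G$ short of the whole therefore costs $P$-mass of order $h^\kappa$. The condition for recovery becomes
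\[
m\gg n^{(2-\kappa)/(2+\kappa)}\ \text{ for rank ensembles},\qquad
m\gg n^{(2-\kappa)/2}\ \text{ for pointwise ensembles}.
\]
For anomalies on a hypersurface, in any dimension, the thresholds are $n^{1/3}$ and $n^{1/2}$. With calibrated scores these anomalies would be identified without error for every $m$.

\section{A Clayton Block Model}\label{sec:block}

We now consider a version of the block dataset of \citet{dm} in which inliers also populate the upper quadrant. Take $d=2$, let $P$ be the independence copula, and fix $q\in[0,1)$. Let $G$ be the survival Clayton copula with parameter $\theta=\theta_n\in[1,\infty]$, rescaled to $[q,1]^2$. That is, $U_j=1-(1-q)V_j$, where
\[
\Pr(V_1\le v_1,V_2\le v_2)=(v_1^{-\theta}+v_2^{-\theta}-1)^{-1/\theta}.
\]
The value $\theta=\infty$ means perfect agreement, $V_1=V_2$. Assume $m\to\infty$ and $m=o(n/\log^3n)$, so that (A1)--(A3) hold.

Fix a recall $\beta\in(0,1)$. Let $\FA$ be the infimum of $n\cdot\FPR$ subject to $\TPR\ge\beta$, which is asymptotically the least expected number of false alarms. The subscript ``cal'' refers to rules that see the calibrated scores.

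\begin{theorem}\label{thm:block}
In this model, with constants depending only on $q$ and $\beta$,
\[
\FA_{\rm cal}\asymp\frac n\theta,\qquad
\FA_{\rm pt}\asymp\frac n\theta+\sqrt n,\qquad
\FA_{\rm rank}\asymp\frac n\theta+\Lambda,
\]
where
\[
\Lambda=\begin{cases}
\sqrt n,& m\le n^{1/4},\\
n/m^2,& n^{1/4}\le m\le n^{1/3},\\
\sqrt{n/m},& m\ge n^{1/3}.
\end{cases}
\]
Rank ensembles can recover the anomalies if and only if $m\gg n/\theta+n^{1/3}$. Pointwise ensembles can do so if and only if $m\gg n/\theta+n^{1/2}$.
\end{theorem}

Under perfect agreement there are three phases. Below $n^{1/4}$, pointwise ensembles are rate optimal. Between $n^{1/4}$ and $n^{1/3}$, the anomalies cannot be recovered, but they can be confined to a shortlist of order $n/m^2$. Above $n^{1/3}$ they can be recovered.

The theorem also shows that the condition $\alpha=O(\eps)$ cannot be dropped from Theorem~\ref{thm:main}(a). If $\theta=\infty$ and $m\ll n^{1/3}$, a grid rule finds every anomaly with $O(S_n\sqrt{n/m})$ false alarms. For slowly growing $S_n$ this is $o(\Lambda)$.

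\section{Anomaly Score Combination}

In the block model the search can be done efficiently. Choose positive integers $A$ and $t$, and put $J=\lceil n/t^2\rceil$. A \emph{path} is a vector $z\in\mathbb Z^J$ with $z_1=0$ and $\sum_a|z_{a+1}-z_a|\le A(J-1)$. Its \emph{band} consists of the rank pairs $(r_1,r_2)$ for which
\[
r_2-r_1-t\,z_{\lceil r_1/t^2\rceil}
\]
is congruent modulo $n$ to an integer in $[-At,At]$. The \emph{band ensemble} finds a band that contains the most observations and flags them.

The count is a sum of $J$ terms, each involving a single $z_a$. Dynamic programming over $a$, $z_a$ and the variation used so far maximizes it in polynomial time.

\begin{theorem}\label{thm:band}
In the model of Section~\ref{sec:block}, let $\omega\ge n^{1/3}+n/\theta+\min(\sqrt n,\,n/m^2)$ and $t=\lceil A^4\omega\rceil$. Then the band ensemble has
\[
n\cdot\FPR\le CA^5\omega,\qquad\TPR\ge1-C/A-o(1).
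\]
Here $C$ depends only on $q$, and the $o(1)$ term is uniform in $A$ and $\omega$.
\end{theorem}

When $m\gg n/\theta+n^{1/3}$, take $\omega=2n^{1/3}+n/\theta$ and let $A$ grow slowly. The band ensemble then recovers the anomalies. In this model it therefore succeeds whenever any rank ensemble does.

\section{Discussion}

Under our assumptions, ranking and pointwise combination are separate losses, and the second can exceed the first by a power of $n$. Both vanish in the range of Theorem~\ref{thm:main} when rounding to $\Q_0(S_n)$ costs the oracle nothing. They matter when detectors agree very closely on the anomalies.

\textbf{Comparison with quadrant similarity.}
The Clayton parameter was proposed by \citet{dm} as a measure of similarity between detectors. Theorem~\ref{thm:block} gives the parameter of the anomalous component an operational meaning. False alarms decrease like $1/\theta$ until a floor is reached. Pointwise ensembles reach it at $\theta\asymp\sqrt n$. When $m\ge n^{1/3}$, the best ensemble keeps improving until $\theta\asymp\sqrt{nm}$.

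\textbf{Comparison with filament detection.}
Counting points in a net of thin strips, and linking the strips by dynamic programming, are ideas from \citet{adht} and \citet{adh}. There the unknown object is a smooth curve. Here ranking turns even a known curve into a rough random one, and Theorem~\ref{thm:main} requires no curve at all.

\textbf{Limitations.}
We do not treat detectors that are individually precise, or scores that are dependent across observations. The ensemble of Theorem~\ref{thm:main}(a) uses $\eps$, $P$ and the marginals of $G$, and we do not claim that it runs in polynomial time. The exact limiting ROC curve remains open when $G$ varies at exactly the scale of the grid.

\appendix
\bigskip
\begin{center}\textbf{Appendix}\end{center}

Throughout, $n$ is large. The constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ and $B$, or on $q$ and $\beta$ in the block model. We write $H$ for the $L^2$ distance between square roots of densities. The total variation distance between $n$-fold products is at most $\sqrt n\,H$.

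\section{Upper Bounds in Theorem~\ref{thm:main}}

Call a cell quiet if each of its sides lies in a quiet layer.

\begin{lemma}\label{lem:osc}
Assume (A1) and $\eps\le1/2$, and let $s\le1/8$. The flag function of a rank ensemble varies by at most $Cs^{2/3}$ on each quiet cell of $\Q_m(s)$. That of a pointwise ensemble varies by at most $Cs$ on each quiet cell of $\Q_0(s)$.
\end{lemma}

\begin{proof}
It suffices to compare two points $u,u'$ of a cell that differ only in coordinate $j$. Let these coordinates be $x$ and $x'=x+\Delta$, in a quiet layer $L$, and write $b=b_{jL}$. The marginal density of the mixture is at most $2$ on $L$. So the expected number of other observations with coordinate $j$ between $x$ and $x'$ is at most $2n\Delta$. If there are none, the ranks are the same for $U_i=u$ and $U_i=u'$.

Write $c(v,y)$, where $v$ is coordinate $j$ and $y$ collects the others. Since $v(1-v)\asymp|L|$ on $L^+$, (A1) and Minkowski's inequality give
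\begin{equation}\label{eq:hell}
\big\|\sqrt{c(v,\cdot)}-\sqrt{c(v',\cdot)}\big\|_2\le C|v-v'|/|L|\qquad(v,v'\in L^+).
\end{equation}

\emph{Rank ensembles.} Put $\eta=s^{2/3}$ and $\rho=\eta|L|/(1+mb)$. By \eqref{eq:grid}, $n\Delta^2\le\eta^2\rho$. If $\Delta>\rho/2$, then $2n\Delta\le4\eta^2$ and we are done.

Otherwise let $I=[x-\rho,x+\rho]\subset L^+$. Let $\tau$ be the increasing bijection of $(0,1)$ that is the identity outside $I$, sends $x$ to $x'$, and is linear on each half of $I$. Applying $\tau$ to coordinate $j$ of every observation preserves the ranks. It moves $u$ to $u'$, and it changes the laws of the other observations from $P,G$ to their images $\tau P,\tau G$. Conditioning on the other labels and then averaging gives
\[
|\phi(u)-\phi(u')|\le mG_j(I)+\sqrt n\,H(P,\tau P).
\]
The first term is at most $2\rho mb/|L|\le2\eta$. For the second, $H(P,\tau P)=H(\tau^{-1}P,P)$, and $\tau^{-1}P$ has density $\tau'(v)c(\tau(v),y)$. On $I$ we have $|\tau'-1|=\Delta/\rho$ and $|\tau(v)-v|\le\Delta$. By \eqref{eq:hell},
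\[
H(P,\tau P)\le\|\sqrt{\tau'}-1\|_2+C\sqrt\rho\,\Delta/|L|\le C\Delta/\sqrt\rho\le C\eta/\sqrt n .
\]

\emph{Pointwise ensembles.} Now $n\Delta^2\le s^2|L|$. Put $\rho=\eta_0|L|$ for a small constant $\eta_0$. If $\Delta>\rho$, then $2n\Delta\le2s^2/\eta_0$ and we are done.

Otherwise let $I_-=(x-\rho,x)$, $I_+=(x',x'+\rho)$ and $p_\pm(y)=\int_{I_\pm}c(v,y)\,dv$. Both functions have integral $\rho$. By \eqref{eq:hell}, $\int\min(p_-,p_+)\ge\rho/2$ if $\eta_0$ is small enough. Each other observation can therefore be generated so that, with probability $\pi_0\ge\rho/2$, it is a \emph{coin}. For a coin, $y$ is drawn first, and an independent fair toss decides whether coordinate $j$ lies in $I_-$ or in $I_+$.

Let $K$ be the number of coins and $D$ the number of observations between $x$ and $x'$. Condition on which observations are coins, on their values $y$, and on all remaining observations. With $U_i=u$, row $i$ of $R$ is a fixed vector plus a $\mathrm{Bin}(K,1/2)$ variable in entry $j$. With $U_i=u'$, that entry is larger by $D$. A unit shift changes the binomial law in total variation by its largest atom, which is at most $(K+1)^{-1/2}$. With $K'\sim\mathrm{Bin}(n-2,\pi_0)$ we obtain
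\[
|\phi(u)-\phi(u')|\le\E\frac{D}{\sqrt{K+1}}\le2n\Delta\,\E\frac1{\sqrt{K'+1}}\le\frac{2n\Delta}{\sqrt{(n-1)\pi_0}}\le Cs.\qedhere
\]
\end{proof}

Given an ensemble, let $\psi$ equal the infimum of $\phi$ on each quiet cell of the relevant grid $\Q_k(s_n)$, and zero elsewhere. Then $P\psi\le P\phi$. Lemma~\ref{lem:osc} and (A3) give $G\psi\ge G\phi-o(1)$. This proves both upper bounds. \qed

\section{Lower Bounds in Theorem~\ref{thm:main}}\label{app:ach}

Take $k=m$ for (a) and $k=0$ for (b). Since the grids are nested, we may assume $S=S_n\le\min(m^{1/8},\log n)$. Put
\[
\eta=S^{-1/4},\qquad\zeta=m^{-1/8}/\log n.
\]
Fix a grid rule $\psi$ for $\Q_k(S)$ with $P\psi\le\alpha$. All $o(1)$ terms below are uniform in $\psi$.

We describe the decision on observation $i$. For $k=0$, the other $r=n-1$ observations form a \emph{reference sample}. For $k=m$, we take from them a reference sample and a disjoint \emph{selection sample}, each of size $r=\lfloor(n-1)/2\rfloor$.

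Fix an axis $j$, and drop it from the notation. Let $F$ be the marginal distribution function of the mixture. Let $N(v)$ count the reference values that are at most $v$, and put $W=N-rF$. The value of $N$ at any observation is determined by $R$. For $k=0$ it is $N(U_{ij})=R_{ij}-1$.

\paragraph{Step 1: retained layers.}
Retain a layer if it is quiet and $n|L|\ge m+\sqrt m\log^3n$. The layers shorter than a number $x$ have total length at most $4x$. So the quiet layers that are not retained have $G_j$-mass at most $4/\log^3n+4/\sqrt m$. The retained layers therefore have $G_j$-mass $1-o(1)$.

On a retained layer, $F'=1+O(\log^{-3}n)$ and $\min(F,1-F)\le2|L|+\eps$. Hence
\begin{equation}\label{eq:var}
\E W(v)^2\le3n|L|,\qquad\E\{W(v)-W(v')\}^2\le2n|v-v'|\qquad(v,v'\in L).
\end{equation}
Let $h$ be the length of the grid intervals in $L$, and put $w=rh$ and $b=b_{jL}$. By \eqref{eq:grid},
\begin{equation}\label{eq:w}
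w\asymp S\sqrt{\frac{n|L|}{1+kb}}\gtrsim S\log n,\qquad h\le\zeta|L|.
\end{equation}
On a product $L_1\times\dots\times L_d$ of retained layers, (A1) gives $|\partial_j\log c|\le C\log n/|L_j|$. Since $\zeta\log n\to0$, points $u,u'$ of this product satisfy
\begin{equation}\label{eq:flat}
c(u')=(1+o(1))\,c(u)\quad\text{whenever }|u_j-u_j'|\le C\zeta|L_j|\text{ for all }j.
\end{equation}

\paragraph{Step 2: calibrations.}
Divide each retained layer into $K=\max(1,\lceil kb/S\rceil)$ equal blocks, and put $\lambda=\sqrt{n|L|/K}$. By \eqref{eq:w}, $\lambda^2\lesssim w^2/S$. Call the layer \emph{free} if $kb>S$. By (A2), the free layers on all axes together contain at most $K_*=2dBk/S$ blocks.

A \emph{calibration} $z$ assigns an integer $z_a$ to each block, and is zero on layers that are not free. We require that the sum of $|z_1|+\sum_a|z_{a+1}-z_a|$ over all free layers be at most $k/\sqrt S$. Counting signs and absolute increments shows that there are at most $2^{2K_*+k/\sqrt S}=e^{o(m)}$ calibrations. For $k=0$ there is only one.

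Let $I=[x,x+h)$ be a grid interval in a retained layer $L$, with $x$ in block $a$. Give it the offset $e=\lambda z_a$ and the \emph{rank range}
\[
\big[\,rF(x)+e+\eta w,\ rF(x)+e+(1-\eta)w\,\big].
\]
Discard $I$ in any of three cases: $|e|>\zeta n|L|$; $I$ is within $|L|/S$ of an end of $L$; or its rank range meets that of another interval of $L$. For a kept interval, define the window
\[
\hat I=\{v:\ N(v)\text{ lies in the rank range of }I\}.
\]
Because $S\zeta\to0$, the rank range of a kept interval lies strictly between $rF(\inf L)$ and $rF(\sup L)$. So all windows on an axis are disjoint.

A cell $Q$ is kept if all its sides are, and $\hat Q$ is then the product of their windows. Define
\[
\psi_z=\sum_{Q\text{ kept}}\psi(Q)\,1_{\hat Q},\qquad p_z=\sum_{Q\text{ kept}}\psi(Q)P(Q)\le\alpha .
\]
The function $\psi_z$ takes values in $[0,1]$ and can be evaluated at any observation from the ranks. The number $p_z$ is not random.

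\paragraph{Step 3: every calibration has the correct inlier mass.}
Let $\Omega$ be the event that the following hold for the reference sample, in every retained layer of every axis.
\begin{itemize}
\item[(i)] $|W(x\pm12\zeta|L|)|\le\zeta n|L|$ for each grid interval $[x,x+h)$ that is not within $|L|/S$ of an end of $L$.
\item[(ii)] When each grid interval is cut into $\lceil1/\eta\rceil$ equal pieces, the count in each piece is between $1-\eta$ and $1+\eta$ times its mean.
\end{itemize}
There are $O(n)$ conditions. By Bernstein's inequality, \eqref{eq:var} and \eqref{eq:w}, each fails with probability at most $2e^{-\zeta^2n|L|/C}$ or $2e^{-\eta^3w/C}$. Here $\zeta^2n|L|\ge m^{1/4}\log n$ and $\eta^3w\gtrsim S^{1/4}\log n$. Thus $\Pr(\Omega^c)=o(1/n)$.

The rank range of a kept interval is within $2\zeta n|L|$ of $rF(x)$. On $\Omega$, condition (i) puts $N(x-12\zeta|L|)$ below this range and $N(x+12\zeta|L|)$ above it. So $\hat I$ is a subinterval of $L$ within $12\zeta|L|$ of $x$. It contains $(1-2\eta)w+O(1)$ reference values, so (ii) gives $|\hat I|=(1+o(1))h$. With \eqref{eq:flat}, this shows that $P(\hat Q)=(1+o(1))P(Q)$ uniformly. Therefore
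\begin{equation}\label{eq:null}
P\psi_z=(1+o(1))\,p_z\quad\text{on }\Omega,\text{ uniformly in }z.
\end{equation}

\paragraph{Step 4: some calibration places the anomalies correctly.}
In free layers set $z^*_a=\lfloor W(x_a)/\lambda\rfloor$, where $x_a$ is the left end of block $a$. By \eqref{eq:var}, $\E|z_1^*|\le\sqrt{3K}+1$ and $\E|z^*_{a+1}-z^*_a|\le3$. The sum restricted in Step 2 thus has mean $O(k/S)$. So $z^*$ is a calibration with probability $1-o(1)$.

With the offsets of $z^*$, call $I=[x,x+h)$ \emph{accurate} if
\[
|W(x)-e|<\eta w/2\quad\text{and}\quad|N(x+h)-N(x)-w|<\eta w/2 .
\]
Whether or not the layer is free, \eqref{eq:var} gives $\E(W(x)-e)^2\lesssim\lambda^2\lesssim w^2/S$. The count $N(x+h)-N(x)$ has mean $w+o(\eta w)$ and variance $O(w)$. By Chebyshev's inequality, $I$ is inaccurate with probability $O(S^{-1/2})$. Also $\E e^2\lesssim n|L|$, so $|e|>\zeta n|L|$ has probability $o(1)$.

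The rank range of an accurate interval lies strictly between $N(x)$ and $N(x+h)$. Hence accurate intervals have disjoint rank ranges, and $\hat I\subset I$ when such an interval is kept. All rank ranges in a layer have the same length, so that of an inaccurate interval meets at most two accurate ones. It follows that an expected fraction $1-o(1)$ of the intervals of $L$ are both accurate and kept, uniformly in $L$. On $\Omega$ their windows fill a fraction $1-o(1)$ of them.

A set occupying a fraction $f$ of $L$ has $G_j$-mass at most $fb_{jL}$. By (A2) and Step 1, the windows of accurate kept intervals therefore have $G_j$-mass $1-o_p(1)$. If every coordinate of $u$ lies in such a window, then $\psi_{z^*}(u)=\psi(u)$. A union bound over the axes gives
\begin{equation}\label{eq:best}
\max_zG\psi_z\ge G\psi-o_p(1).
\end{equation}

\paragraph{Step 5: selection.}
For $k=0$, let $\hat z$ be the only calibration. For $k=m$, let $\hat z$ maximize
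\[
\frac1r\sum_{l\in\text{selection sample}}\psi_z(U_l)-(1-\eps)p_z .
\]
Condition on a reference sample in $\Omega$. By \eqref{eq:null} and $\alpha\le B\eps$, this criterion has mean $\eps G\psi_z+o(\eps)$. Its summands are independent, lie in $[0,1]$, and have mean $O(\eps)$. For fixed $\delta\in(0,1)$, Bernstein's inequality bounds the probability of a deviation above $\delta\eps$ by $2e^{-\delta^2m/C}$. A union bound over the $e^{o(m)}$ calibrations, with \eqref{eq:best}, gives $G\psi_{\hat z}\ge G\psi-o_p(1)$. The same union bound allows us to maximize over a list of $e^{o(m)}$ grid rules as well.

Flag observation $i$ with probability $\psi_{\hat z}(U_i)$. This is a rank ensemble, and it is pointwise for $k=0$. The function $\psi_{\hat z}$ is independent of $(Z_i,U_i)$, so
\[
\TPR\ge G\psi-o(1),\qquad\FPR\le(1+o(1))\alpha+\Pr(\Omega^c)=(1+o(1))\alpha .
\]
Keeping each flag with a suitable probability $1-o(1)$ makes $\FPR\le\alpha$. Taking the supremum over $\psi$ completes the proof. \qed

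\section{Proof of Corollary~\ref{cor:rec}}

Fix $k\in\{0,m\}$. Say that $(*_s)$ holds if there are unions $V_n$ of cells of $\Q_k(s)$ with $G(V_n)\to1$ and $P(V_n)=o(\eps)$.

Suppose $(*_s)$ holds for a fixed $s$. Remove from $V_n$ the cells that have a side outside the retained layers. Replace each remaining cell by the cell of $\Q_k(S_n)$ that contains it. By \eqref{eq:w} and \eqref{eq:flat}, this multiplies $P(V_n)$ by at most $2(2S_n/s)^d$. So $(*_{S_n})$ holds if $S_n\to\infty$ slowly enough. By nesting, $(*_1)$ then holds too. Moreover, Theorem~\ref{thm:main} gives recovery, on taking $\alpha$ to be the larger of $1/n$ and the $P$-mass of the enlarged set.

Conversely, suppose an ensemble recovers the anomalies. Choose a fixed $s$ for which the bound in Lemma~\ref{lem:osc} is at most $1/4$. Let $V_n$ be the union of the quiet cells on which $\sup\phi\ge1/2$. Then $P(V_n)\le4P\phi=o(\eps)$ and $G(V_n^c)\le2(1-G\phi)+o(1)\to0$. Thus $(*_s)$ holds, and hence so does $(*_1)$. \qed

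\section{Proof of Theorem~\ref{thm:band}}

For $v_1\le v_2$ and finite $\theta$, the Clayton density is at most $(1+\theta)v_1^\theta v_2^{-\theta-1}$. Two facts follow:
\begin{equation}\label{eq:clay}
\E_G|U_1-U_2|\le1/\theta,\qquad G\text{ has density at most }C_\delta\,\theta\text{ on }[0,1-\delta]^2.
\end{equation}
Put $v=2At+1$, so that $v\lesssim A^5\omega$. If $v\ge n$, every observation is flagged and the claim holds. Assume $v<n$.

\paragraph{A good path.}
Let $F$ be the common marginal distribution function of the mixture. Its density lies in $[1/2,2]$. Let $N_j(x)=\#\{l:U_{lj}\le x\}$ and $D=N_2-N_1$. The increment $D(x)-D(x')$ is centered, with variance at most $2n|F(x)-F(x')|$. Put
\[
x_a=F^{-1}\big((a-1)t^2/n\big),\qquad z_a^*=\lfloor D(x_a)/t\rfloor .
\]
Condition on $Z_i=1$ and $U_i=u$. Observation $i$ contributes at most one to each increment, so $\E|z^*_{a+1}-z^*_a|\le4$. Hence $z^*$ is a path with probability at least $1-4/A$.

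By Chebyshev's inequality, $|R_{i1}-nF(u_1)|\le t^2$ except with probability $O(n/t^4)=O(n^{-1/3})$. In that case $\lceil R_{i1}/t^2\rceil$ is one of the at most five indices $a$ with $n|F(u_1)-F(x_a)|\le2t^2$. For each of these,
\[
R_{i2}-R_{i1}-D(x_a)=\{N_2(u_2)-N_2(u_1)\}+\{D(u_1)-D(x_a)\}
\]
has mean absolute value at most $2n|u_2-u_1|+Ct$. By \eqref{eq:clay}, the average of this bound over $u\sim G$ is at most $Ct$. Markov's inequality now shows that, with probability at least $1-C/A-o(1)$, $z^*$ is a path whose band contains observation $i$. So the largest number of anomalies in a band has mean at least $m(1-C/A-o(1))$.

\paragraph{Inlier counts.}
Condition on the labels and on the ranks of the $M$ anomalies. We may assume $M\le n/2$, since the complement has exponentially small probability. The inliers form a uniformly random matching between the remaining rows and columns of the rank square. Let $X_z$ be the number of inliers in the band of $z$, and let $\mu_z$ be its conditional mean. A band has $v$ positions in each row and at most $Jv$ in each column. Therefore
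\[
v-\frac{MJv}{n-M}\le\mu_z\le v .
\]
If $J=1$ there is only one path, and the theorem follows.

Suppose $J\ge2$. Then $\omega\le t<\sqrt n$, so $\omega\ge n/m^2$. Together with $\omega^3\ge n$, this gives $\omega^2\ge n/m$. There are at most $2^{(A+2)(J-1)}\le e^{CAn/t^2}$ paths.

We use Proposition 1.1 of \citet{chat}. If $a_{ll'}\in[0,1]$, $\pi$ is a uniform permutation and $X=\sum_la_{l\pi(l)}$, then
\[
\Pr(|X-\E X|\ge x)\le2\exp\{-x^2/(4\E X+2x)\}.
\]
A union bound and integration give
\[
\E\max_z|X_z-\mu_z|\le CA\big(\sqrt{n/t}+n/t^2\big).
\]
Since $t^3\ge n$, the right side is at most $Cv$. The selected band thus has at most $Cv$ inliers on average. Since $t\ge A^4\omega$, the right side is also at most $Cm/A$. Finally, $Jv/n\le CA/t\le Cn^{-1/3}$, so the means $\mu_z$ differ by at most $CMn^{-1/3}$. The selected band therefore contains, on average, at most $Cm/A+o(m)$ fewer anomalies than the best one. \qed

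\section{Proof of Theorem~\ref{thm:block}}

For $m\ll n^{1/3}$ we need to move an observation within a window that does contain other anomalies. The next lemma shows that they give almost no information about its position. Its orthogonal expansion is of the kind used for directed polymers by \citet{akq}.

\begin{lemma}\label{lem:mid}
Let $d=2$, let $P$ be the independence copula, and suppose $g_1,g_2\le B$ and $\eps\le1/2$. Let $F$ be the first marginal distribution function of the mixture. Let $x=F(u_1)$ and $x'=F(u_1')$ satisfy $[x-\rho,x+\rho]\subset[0,1]$ and $|x-x'|\le\rho/2$. Then every rank ensemble satisfies
\[
|\phi(u_1,u_2)-\phi(u_1',u_2)|\le C(m^4\rho/n)^{1/4}+C|x-x'|\sqrt{n/\rho}.
\]
\end{lemma}

\begin{proof}
Transform all first coordinates by $F$, which makes them uniform. Call the second coordinate the \emph{mark}. An observation at position $y$ is an anomaly with probability $\pi(y)\le2B\eps$. Its mark has law
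\[
dv+\pi(y)\{G(dv\mid y)-dv\}.
\]
The measure $\pi(y)\,dy\,G(dv\mid y)$ has both marginal densities at most $2B\eps$. By the Cauchy--Schwarz inequality,
\[
(\mathcal Kf)(v)\,dv=\int f(y)\pi(y)\{G(dv\mid y)-dv\}\,dy
\]
defines an operator of norm at most $2B\eps$ from $L^2$ into the mean-zero functions of $L^2$.

Consider $N\ge1$ independent observations conditioned to lie in an interval of length $\rho'$. List their marks $v_1,\dots,v_N$ in order of position. Expanding the product of the laws of the marks shows that the list has density
\[
1+\sum_{p\ge1}\ \sum_{\mathbf i=(i_1<\dots<i_p)}(\mathcal K^{\otimes p}f_{\mathbf i})(v_{i_1},\dots,v_{i_p}),
\]
where $f_{\mathbf i}$ is the joint density of the corresponding order statistics. The terms are orthogonal in $L^2([0,1]^N)$. The squared norm of term $\mathbf i$ is at most $(2B\eps)^{2p}\|f_{\mathbf i}\|_2^2\le(2B\eps)^{2p}\|f_{\mathbf i}\|_\infty$.

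Let $a_0,\dots,a_p$ be the gaps of the sequence $0,i_1,\dots,i_p,N+1$. After rescaling the interval to length $N+1$, the density $f_{\mathbf i}$ is $\prod_l\gamma_{a_l}(y_l)/\gamma_{N+1}(N+1)$. Here the $y_l$ are the spacings and $\gamma_a$ is the Gamma$(a)$ density. Stirling's formula gives $\gamma_a\le Ca^{-1/2}$ and $\gamma_{N+1}(N+1)\asymp N^{-1/2}$. Hence
\[
\|f_{\mathbf i}\|_\infty\le(CN/\rho')^p\sqrt{N+1}\prod_{l=0}^pa_l^{-1/2}.
\]
The largest gap is at least $(N+1)/(p+1)$. Summing over its position and over the other $p$ gaps gives
\[
\sum_{\mathbf i}\sqrt{N+1}\prod_la_l^{-1/2}\le(p+1)^{3/2}(2\sqrt N)^p .
\]
The chi-square divergence of the list from independent uniform marks is thus at most $\sum_{p\ge1}(C\eps^2N^{3/2}/\rho')^p$. The total variation distance is then at most $C\eps N^{3/4}/\sqrt{\rho'}$. This last bound is trivial if the ratio of the series exceeds $1/2$.

Now place observation $i$ at $y\in\{x,x'\}$. Record the numbers of other observations in $[x-\rho,y)$ and in $(y,x+\rho]$, and the two ordered lists of marks. The rank matrix can be generated from this record by a randomization that does not depend on $y$. Given the counts, the two lists are independent. Replacing them by uniform lists changes the law of the record by at most $C\eps(n\rho)^{3/4}/\sqrt\rho$, by Jensen's inequality. This is the first term of the bound. After the replacement only the counts depend on $y$. They are trinomial, and the two laws of a single trial are at distance $H\le C|x-x'|/\sqrt\rho$. This gives the second term.
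\end{proof}

\paragraph{Lower bounds.}
Suppose $G\phi\ge\beta$. Then $G\{\phi\ge\beta/2\}\ge\beta/2$. For a small fixed $\delta$, the set $V=\{\phi\ge\beta/2\}\cap[\delta,1-\delta]^2$ has $G(V)\ge\beta/4$. By \eqref{eq:clay}, $P\phi\gtrsim P(V)\gtrsim1/\theta$ for every kind of rule.

Next suppose that each point of $[\delta,1-\delta]^2$ lies on a horizontal segment of length at least $h$ on which $\phi$ varies by at most $\beta/4$. Then the set of $u_2$ with $\int\phi(u_1,u_2)\,du_1\ge\beta h/4$ has $G_2$-mass at least $\beta/4$. Its length is at least $(1-q)\beta/4$, so $P\phi\gtrsim h$.

Lemma~\ref{lem:osc}, with a small fixed $s$, provides $h\gtrsim n^{-1/2}$ for pointwise ensembles and $h\gtrsim(nm)^{-1/2}$ for rank ensembles. In Lemma~\ref{lem:mid}, take $\rho=\eta\min(1,n/m^4)$ and $|x-x'|\le\eta\sqrt{\rho/n}$ with a small fixed $\eta$. This provides $h\gtrsim\min(n^{-1/2},m^{-2})$ for rank ensembles. All the lower bounds follow, because
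\[
\Lambda=\max\big\{\sqrt{n/m},\ \min(\sqrt n,n/m^2)\big\}.
\]

\paragraph{Upper bounds.}
With calibrated scores, flag the strip $|u_1-u_2|\le C/\theta$ and use \eqref{eq:clay}. For pointwise ensembles, apply Theorem~\ref{thm:band} with $\omega=2\sqrt n+n/\theta$ and a large fixed $A$. Then $J=1$, so the band ensemble is pointwise.

For rank ensembles put $\omega_0=n/\theta+\Lambda$. Theorem~\ref{thm:band} gives $\FA_{\rm rank}\lesssim\omega_0+n^{1/3}$. Suppose that $\FA_{\rm rank}/\omega_0\to\infty$ along a subsequence. Then $\omega_0=o(n^{1/3})$ on it, and hence $m\gg n^{1/3}\gg\omega_0$. Choose $S_n\to\infty$ with $S_n\omega_0\le m$ and $S_n\omega_0=o(\FA_{\rm rank})$.

The cells of $\Q_m(S_n)$ that meet $[q,1]^2$ have sides at most $S_n/\sqrt{nm}$. Those that also meet the strip $|u_1-u_2|\le S_n/\theta$ have total area at most $CS_n\omega_0/n$ and total $G$-mass $1-o(1)$. Theorem~\ref{thm:main}(a) now gives $\FA_{\rm rank}\le CS_n\omega_0$, a contradiction.

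\paragraph{Recovery.}
Recovery requires $\FA=o(m)$ at $\beta=1/2$, which gives the stated necessary conditions. They are sufficient by Theorem~\ref{thm:band}, with $A\to\infty$ slowly. \qed

\section{Proof of Proposition~\ref{prop:raw}}

Ramsey's theorem is a known device for reducing general rules to rules based on order \citep{msm}. Fix $n$, an integer $M$ and $\eta\in(0,1/2)$. For an $n\times d$ array $a$ of distinct positive integers, let $f(a)\in[0,1]^n$ be the vector of flag probabilities at the scores $a+\xi$. Here we average over $\xi$, whose entries are independent and uniform on $[0,1/2]$.

Color each set of $nd$ integers by the values of $f$ on all its arrangements, rounded to precision $\eta$. There are finitely many colors. Ramsey's theorem gives an infinite set $a_1<a_2<\cdots$ on which $f$ depends, up to $\eta$, only on the relative order of the entries.

Take independent $\xi_{jl}$, uniform on $[0,1/2]$, and define
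\[
T_j(u)=a_{jM+l}+\xi_{jl}+\eta u\qquad\text{for }(l-1)/M<u\le l/M .
\]
These maps are strictly increasing. Suppose no two observations share a bin on any axis. Then the flag probabilities, averaged over the $\xi_{jl}$, are within $(1+2nd)\eta$ of a function of $R$. The probability of a shared bin tends to zero as $M\to\infty$, also conditionally on any one label. Letting $M\to\infty$ and $\eta\to0$ produces rank ensembles with $\FPR\le\alpha+o(1)$ and $\TPR\ge\beta-o(1)$. For fixed $n$ there are finitely many rank matrices, so a subsequence converges to the required ensemble. \qed

\begin{thebibliography}{99}

\bibitem[Aggarwal and Sathe(2015)]{as}
C.~C. Aggarwal and S.~Sathe. Theoretical foundations and algorithms for outlier ensembles. \emph{ACM SIGKDD Explorations}, 17, 2015.

\bibitem[Alberts et~al.(2014)]{akq}
T.~Alberts, K.~Khanin and J.~Quastel. The intermediate disorder regime for directed polymers in dimension $1+1$. \emph{Annals of Probability}, 42, 2014.

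\bibitem[Arias-Castro et~al.(2005)]{adht}
E.~Arias-Castro, D.~L. Donoho, X.~Huo and C.~A. Tovey. Connect the dots: how many random points can a regular curve pass through? \emph{Advances in Applied Probability}, 37, 2005.

\bibitem[Arias-Castro et~al.(2006)]{adh}
E.~Arias-Castro, D.~L. Donoho and X.~Huo. Adaptive multiscale detection of filamentary structures in a background of uniform random points. \emph{Annals of Statistics}, 34, 2006.

\bibitem[Arias-Castro et~al.(2020)]{ahv}
E.~Arias-Castro, R.~Huang and N.~Verzelen. Detection of sparse positive dependence. \emph{Electronic Journal of Statistics}, 14, 2020. arXiv:1811.07105.

\bibitem[Chatterjee(2007)]{chat}
S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields}, 138, 2007.

\bibitem[Davidow and Matteson(2021)]{dm}
M.~Davidow and D.~S. Matteson. Copula quadrant similarity for anomaly scores. arXiv:2101.02330, 2021.

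\bibitem[Hoff(2007)]{hoff}
P.~D. Hoff. Extending the rank likelihood for semiparametric copula estimation. \emph{Annals of Applied Statistics}, 1, 2007.

\bibitem[Jaffe et~al.(2016)]{jaffe}
A.~Jaffe, E.~Fetaya, B.~Nadler, T.~Jiang and Y.~Kluger. Unsupervised ensemble learning with dependent classifiers. \emph{AISTATS}, 2016. arXiv:1510.05830.

\bibitem[Li et~al.(2011)]{idr}
Q.~Li, J.~B. Brown, H.~Huang and P.~J. Bickel. Measuring reproducibility of high-throughput experiments. \emph{Annals of Applied Statistics}, 5, 2011. arXiv:1110.4705.

\bibitem[Moran et~al.(1985)]{msm}
S.~Moran, M.~Snir and U.~Manber. Applications of Ramsey's theorem to decision tree complexity. \emph{Journal of the ACM}, 32, 1985.

\bibitem[Sun and Cai(2007)]{sc}
W.~Sun and T.~T. Cai. Oracle and adaptive compound decision rules for false discovery rate control. \emph{Journal of the American Statistical Association}, 102, 2007.

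\bibitem[Zhao et~al.(2017)]{zcl}
S.~D. Zhao, T.~T. Cai and H.~Li. Optimal detection of weak positive latent dependence between two sequences of multiple tests. \emph{Journal of Multivariate Analysis}, 160, 2017. arXiv:1412.2149.

\end{thebibliography}

\end{document}
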